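\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{Three Rectifiers per Gate:\\ Short Proofs for Rectified Wire Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elser, Schmidt and Yedidia showed that a Boolean circuit with $M$ binary gates
can be simulated by $5M$ rectifiers that only add their inputs and subtract a
bias, provided each input bit comes with its complement. We derive this theorem
from the single identity $1-uv=(1-u)+u(1-v)$. The proof needs no diagrams or
truth tables and lowers the count to $3M$. We also give short proofs of their
theorems on learning. Convexity in the biases and the quadratic program for the
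minimal update both come from one comparison lemma. Clause learning, previously
analyzed in the limit of vanishing weight, follows for an explicit range of
weights from two bounds on the biases.
\end{abstract}

A machine that cannot subtract can still negate, if it carries every bit along
with its complement. In the double line trick of \citet{vonneumann}, a bit
travels on two lines and is negated by crossing them. The price is that every
gate must deliver two answers, its output and the complement of its output.

\citet{esy}, hereafter ESY, use this encoding to show that their
\textit{rectified wire networks}, whose weights are all positive, can represent
any Boolean circuit at a constant cost per gate. With signed weights such a
simulation is routine \citep{mb}. With positive weights the obstacle is that a
rectifier computes \textsc{and} but not its complement. ESY overcome this with
a catalog of replacement rules, drawn in three figures: one for \textsc{and},
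one for \textsc{or}, variants for negated arguments, and further rules for
gates whose arguments have a common source. Each rule is to be confirmed
separately. We know of no simpler published proof.

We take this representation theorem, their Theorem 1.1, as the main theorem.
Since the model was designed for learning, we also reprove the other three
theorems of the paper. No result of ESY is assumed. In outline:

\begin{itemize}
\item One rule, checked by one line of algebra, replaces the catalog. It uses
three rectifiers per gate in place of five, and three hidden nodes per gate in
place of seven.

\item Monotonicity, convexity (ESY, Theorem 3.6) and the program for the
conservative update (ESY, Theorem 3.10) are read off from one lemma.

\item Clause learning (ESY, Theorem 5.3) is proved without asymptotic
expansions, for every hidden weight $w\le 1/(\sqrt2\,N)$, and with a bound on
the total number of iterations.
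\end{itemize}

\section{Circuits of rectifiers}\label{sec:circuits}

A \textit{biased rectifier gate} computes
\[
R[b](x_1,\ldots,x_K)=\max(0,\;x_1+\cdots+x_K-b).
\]
For a bit $u$ we write $\bar u=1-u$. The \textit{doubled inputs} of a function
of $z\in\{0,1\}^N$ are the $2N$ numbers $z_1,\bar z_1,\ldots,z_N,\bar z_N$.

On bits, $R[1]$ multiplies and $R[0]$ adds. So we only have to write the
complement of a product as a sum of products. The split into disjoint cases
that does this is elementary, and is familiar from the sum of disjoint products
method in reliability theory \citep{abraham}.

\begin{thm}\label{thm:main}
Let $f$ be a Boolean function of $N$ variables, computed by a circuit with $M$
binary \textsc{and}/\textsc{or} gates and any number of \textsc{not} gates.
Then $f$ and $\bar f$ are both computed from the $2N$ doubled inputs by one
network of at most $3M$ biased rectifier gates. All biases and values in the
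network are $0$ or $1$, and no gate reads the same node twice.
\end{thm}

\begin{proof}
By De Morgan's law we may assume that all $M$ binary gates are \textsc{and}
gates. We go through the circuit in order and give every signal $u$ a pair of
nodes with values $u$ and $\bar u$. The inputs have such pairs, and a
\textsc{not} gate reuses the pair of its argument in the opposite order. For an
\textsc{and} gate with arguments $u$ and $v$, add the three gates
\begin{equation}\label{rule}
R[1](u,v)=uv,\qquad
R[1](u,\bar v)=u\bar v,\qquad
R[0](\bar u,\,u\bar v)=1-u+u(1-v)=1-uv,
\end{equation}
writing $R[0](u)$ for $R[1](u,u)$ should a node be repeated. The first and
third gates are the required pair. The pair of the circuit's output is
$(f,\bar f)$.
\end{proof}

No local rule is smaller than \eqref{rule}. Suppose that two gates on
$u,\bar u,v,\bar v$ produced both $uv$ and $1-uv$. The gate for $1-uv$ would
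rectify an expression $\alpha+\beta u+\gamma v+k\,uv$ with $k\ge0$. Its value
$1$ at the three points where $uv=0$ forces $\alpha=1$ and $\beta=\gamma=0$, so
it cannot vanish at $u=v=1$. This is a small case of the supermodularity of
networks with non-negative weights \citep{hl18}.

The model of ESY moves the rectifiers from the nodes to the wires.

\begin{defn}
A \textit{rectified wire network} is a finite directed acyclic graph with a
bias $b_{i\to j}$ on each wire and a fixed weight $w_j>0$ at each node that is
not an input. The inputs are the sources, the outputs are the sinks, and the
other nodes are hidden. Each input has a path to each output. Given the values
$x_i$ of the inputs, the remaining values are
\begin{equation}\label{forward}
y_{i\to j}=\max(0,\,x_i-b_{i\to j}),\qquad x_j=w_j\sum_{i\to j}y_{i\to j}.
\end{equation}
\end{defn}

\begin{cor}
For $f$ as in theorem \ref{thm:main}, some rectified wire network with unit
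weights and at most $3M$ hidden nodes maps the doubled inputs to the two
outputs $(f,\bar f)$.
\end{cor}

\begin{proof}
Turn each gate $R[b]$ into a node that sums the same arguments, and put the
bias $b$ on the wires that leave it. Wires leaving inputs get bias $0$. Each
wire then carries the value of the gate or input it comes from. Attach one
output node to $f$ and one to $\bar f$. Node values are at most $2$, so wires
of bias $2$ carry nothing. Adding these wherever a wire from an input or hidden
node to an output is missing gives the required connectivity.
\end{proof}

\section{Notation}

The sets of input nodes, hidden nodes and wires are $D$, $H$ and $E$. A symbol
without a subscript is a vector, and vectors are compared componentwise. For
fixed input values $d\ge0$, the solution of \eqref{forward} is written
$x(b),y(b)$. A wire is \textit{active} when $y_{i\to j}(b)>0$.

For an arbitrary vector $y$ on the wires we put
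\[
X_i(y)=d_i\quad(i\in D),\qquad X_j(y)=w_j\sum_{i\to j}y_{i\to j}\quad(j\notin D).
\]
The map $X$ is affine and non-decreasing, and $x(b)=X(y(b))$. When wires are
deleted the set $D$ stays the same, and empty sums are zero.

\section{Conservative learning}\label{sec:conservative}

An input $d$ is learned as a member of class $c$ by making the output $x_c$
vanish. Fix $1\le p<\infty$ and let $B=\{b':x_c(b')=0\}$. A
\textit{conservative update} of the current biases $b\ge0$ is a point $b'\in B$
that minimizes $\|b'-b\|_p$.

We relax each rectifier to two inequalities. This device is not new. It belongs
to the theory of polyhedra with a least element \citep{cv}, and it was applied
to input convex networks by \citet{amos} and by \citet[Proposition 3.3]{hl24}.
Here the biases play the part of the inputs.

\begin{defn}
A vector $y$ \textit{covers} $b$ if $y_{i\to j}\ge0$ and
$y_{i\to j}\ge X_i(y)-b_{i\to j}$ on every wire.
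\end{defn}

\begin{lem}\label{lem:least}
The least vector that covers $b$ is $y(b)$.
\end{lem}

\begin{proof}
Clearly $y(b)$ covers $b$. Let $y$ be any cover, and take the nodes in
topological order. If $y\ge y(b)$ on all wires into $i$, then
$X_i(y)\ge x_i(b)$. Hence
$y_{i\to j}\ge\max(0,x_i(b)-b_{i\to j})=y_{i\to j}(b)$ on all wires out of $i$.
\end{proof}

\begin{thm}\label{thm:convex}
The values $y(b)$ and $x(b)$ are non-increasing, convex functions of $b$.
\end{thm}

\begin{proof}
If $b'\ge b$, then $y(b)$ covers $b'$. The covering inequalities are linear in
$(y,b)$, so $\lambda y(b)+(1-\lambda)y(b')$ covers $\lambda b+(1-\lambda)b'$
for all $b,b'$ and $0\le\lambda\le1$. Lemma \ref{lem:least} gives both claims
for $y$, and applying $X$ gives them for $x$.
\end{proof}

The set $B$ is therefore closed and convex. It is not empty, since the biases
into $c$ can be made large. So a conservative update exists, and for $p=2$ it
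is unique. By lemma \ref{lem:least}, it is found by minimizing $\|b'-b\|_p^p$
over all pairs $(b',y)$ such that $y$ covers $b'$ and $X_c(y)=0$. For $p=2$
this is already a convex quadratic program.

ESY state their program on the set $A$ of wires that are active at $b$, with
auxiliary biases $b^-$:
\begin{equation}\label{program}
\begin{aligned}
\text{minimize }\;&\|b'-b\|_p^p\\
\text{subject to }\;&0\le b^-_{i\to j}\le b'_{i\to j},\quad
  y_{i\to j}=x_i-b^-_{i\to j}\ge0 &&(i\to j\in A),\\
&x_j=w_j\textstyle\sum_{i\to j\in A}y_{i\to j} &&(j\in H\cup\{c\}),\\
&x_i=d_i\quad(i\in D),\qquad x_c=0.
\end{aligned}
\end{equation}
Outside $A$ the vector $b'$ is unconstrained, and so equals $b$ at an optimum.

\begin{thm}\label{thm:program}
The optimal $b'$ of \eqref{program} are exactly the conservative updates of $b$.
\end{thm}

\begin{proof}
Let $P$ be the set of feasible $b'$. Both $P$ and $B$ are closed under raising
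coordinates, and replacing $b'$ by $\max(b',b)$ lowers the cost unless
$b'\ge b$. It is therefore enough to show that $P$ and $B$ contain the same
points $b'\ge b$. At such points the wires outside $A$ carry zero, by theorem
\ref{thm:convex}, and we delete them.

If $b'\in P$, the accompanying $y$ covers $b'$, so $0\le x_c(b')\le X_c(y)=0$.
If $b'\in B$, then $x(b')$, $y(b')$ and
$b^-_{i\to j}=\min(x_i(b'),b'_{i\to j})$ satisfy the constraints.
\end{proof}

\section{Clause learning}\label{sec:clause}

\begin{defn}
The \textit{complete Boolean network} on $N\ge1$ variables has the $2N$ doubled
inputs, a hidden node of weight $w$ for each $h\in\{0,1\}^N$, and two outputs
$0$ and $1$ of weight $1$. Node $h$ receives wires from the $N$ inputs that
equal $1$ on the argument $h$, and sends a wire to each output. An argument $z$
is \textit{classified correctly} for $f$ if it gives $x_{f(z)}<x_{1-f(z)}$.
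\end{defn}

Training starts from $b=0$ and uses the sequential deactivation algorithm (SDA)
of ESY. Given $z$ and its class $c=f(z)$, SDA iterates until $x_c$ is zero or
is strictly the smallest output. One iteration moves $b$ along $-\nabla x_c$
until some active wire becomes inactive. On this network the motion is as
follows.
\begin{quote}
For each active wire $h\to c$, the bias $b_{h\to c}$ grows at rate $1$ and the
biases of the active wires into $h$ grow at rate $w$. No other bias moves.
\end{quote}
SDA ends by resetting the bias of each inactive wire $i\to j$ to the larger of
$x_i$ and its value before the call. Here that step changes nothing. An
inactive wire whose bias did not move has bias at least $x_i$. One whose bias
did move stopped at $x_i$, and $x_i$ has been constant since, because the
biases into $h$ freeze once $h\to c$ is inactive.

ESY show that this procedure learns every $f$ as $w\to0$. They argue that the
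wire from hidden node $z$ to the wrong output is never shut off on the argument
$z$. We keep that idea. Two direct bounds take the place of their induction on
expansions of the form $wK+O(w^2)$.

\begin{thm}\label{thm:clause}
Let $0<w\le1/(\sqrt2\,N)$, and let $f$ be any Boolean function. On any sequence
of arguments, every call of SDA ends with its argument classified correctly,
and all calls together make at most $(N+2)4^N$ iterations. If every argument
keeps recurring, then from some point on all are classified correctly.
\end{thm}

\begin{proof}
Fix $z$, and let $c=f(z)$ and $\bar c=1-c$. A bias $b_{i\to j}$ grows only
while it is below $x_i$. The hidden node $z$ has value at most $wN$, and at
most $w(N-1)$ on arguments other than $z$. Only such other arguments raise
$b_{z\to\bar c}$. So at all times
\[
b_{z\to c}\le wN,\qquad b_{z\to\bar c}\le w(N-1).
\]
A bias into node $z$ grows only together with one of these two, at $w$ times
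the rate. Hence
\[
b_{i\to z}\le w\,(b_{z\to c}+b_{z\to\bar c})\le w^2(2N-1)<1/N .
\]
On the argument $z$ this gives $x_z>wN(1-1/N)\ge b_{z\to\bar c}$, so the wrong
output $x_{\bar c}$ is always positive. Thus SDA stops exactly when its
argument is classified correctly.

While $x_c>0$, the value on some active wire into $c$ falls at rate at least
$1$, so each iteration ends. It makes a wire inactive for the current argument,
and permanently so, because biases never decrease. There are $2^N$ arguments
and $(N+2)2^N$ wires, which bounds the number of iterations. After the last
iteration the biases are constant, and every argument presented from then on is
classified correctly.
\end{proof}

\section{Discussion}

The representation theorem needs two operations on bits, multiplying and adding
disjoint cases, and a rectifier supplies both. Three gates are optimal for a
rule that replaces one logic gate at a time, but we claim no lower bound for
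whole circuits.

The bounds in the proof of theorem \ref{thm:clause} do not depend on the
stopping rule. If SDA is always run until $x_c=0$, one pass through the $2^N$
arguments therefore leaves the correct output zero and the wrong output
positive on all of them. For $N>1$ our range of $w$ does not include the
balanced weight $1/\sqrt{2N}$ that ESY propose, and the theorem says nothing
about that setting.

\end{document}
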